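# Optimal quantile bounds for suprema of Poisson processes via an exact isoperimetric inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all the possible distributions of the supremum of the counts of a Poisson process over a class of sets. A law on the nonnegative integers occurs if and only if the parameter of the Poisson law which gives the same mass to $[k,\infty)$ is finite and nonincreasing in $k$. One value of the distribution function therefore yields optimal bounds on all the others, as the Borell–Sudakov–Tsirelson theorem does for Gaussian suprema. The proof rests on the solution of an isoperimetric problem: among increasing events of given probability with at most $k$ pivotal points, the events "a fixed set contains at least $k$ points", and only these, have the smallest boundary. The inequality holds in every product space. There it gives the optimal dimension-free form of Talagrand's inequality for configuration functions, and a version of Margulis' threshold theorem which is optimal in the limit of small bias.

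*Mathematics Subject Classification:* 60E15, 60G55, 60G42, 05D05

*Key words or phrases:* Poisson process – Concentration inequalities – Isoperimetry – Self-bounding functions – Scan statistics – Sharp thresholds

## 1. Introduction

We study the distribution of

$$Z=\sup_{C\in\mathcal C}N(C),\tag{1.1}$$

where $N$ is a Poisson process with mean measure $\nu$ on a space $\mathbb X$ and $\mathcal C$ is a class of subsets of $\mathbb X$. The scan statistics used to detect clusters of events have this form, and so does the length of the longest increasing chain in a planar process. The centered version of (1.1) measures how far the observed counts exceed their expectations.

To calibrate penalized estimators of a Poisson intensity, P. Reynaud-Bouret [23] proved concentration inequalities for suprema of Poisson integrals. The first of them [23, Theorem 3] states that a supremum $Z$ of integrals of $[0,1]$-valued functions satisfies

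$$\log\mathbb E\,e^{t(Z-\mathbb EZ)}\le (e^t-t-1)\,\mathbb EZ\qquad\text{for all }t\in\mathbb R .\tag{1.2}$$

Its counterparts for independent variables are due to M. Talagrand [26, 27], P. Massart [21], and S. Boucheron, G. Lugosi and P. Massart [8]. The constants for centered suprema were improved by O. Bousquet [9] and by T. Klein and E. Rio [17]. Wider classes of Poisson functionals were treated by M. Reitzner [22], by S. Bachmann and G. Peccati [2], and by N. Gozlan, R. Herry and G. Peccati [13]. These works lead to exponential tail bounds, which are not attained even when $\mathcal C$ consists of a single set.

The Gaussian theory, on which these results are modelled, goes further. Let $Z$ be the supremum of a Gaussian process with variances at most $\sigma^2$. For each $z$, choose $m(z)$ so that $\mathcal N(m(z),\sigma^2)$ gives mass $\mathbb P(Z\ge z)$ to $[z,\infty)$. The isoperimetric theorem of C. Borell [7] and of V.N. Sudakov and B.S. Tsirelson [24] shows that $m(z)$ is nonincreasing. This statement involves no constant and is exact for a single Gaussian variable. Our aim is to prove a theorem of the same precision for (1.1).

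Let us fix the framework. The space $(\mathbb X,\mathcal X)$ is standard Borel and $\nu$ is finite. We view $N$ as a random element of the space $\mathbf N$ of finite sums of Dirac masses, and we count points with multiplicity. For measurable $A\subset\mathbf N$ we write $\mathbb P(A)=\mathbb P(N\in A)$. We denote by $\Pi_\lambda$ a Poisson variable with mean $\lambda$, and we set

$$p_k(\lambda)=\mathbb P(\Pi_\lambda=k),\qquad G_k(\lambda)=\mathbb P(\Pi_\lambda\ge k).$$

For $k\ge1$ we have $G_k'=p_{k-1}$. With $G_k(\infty)=1$ and $p_k(\infty)=0$, the function $G_k$ is an increasing bijection from $[0,\infty]$ onto $[0,1]$.

**Definition 1.** *The* **Poisson parameters** *of an $\mathbb N$-valued variable $Z$ are the numbers $\lambda_k\in[0,\infty]$, $k\ge1$, defined by $\mathbb P(Z\ge k)=G_k(\lambda_k)$.*

Our first main result is that the laws of the variables (1.1) are exactly those for which

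$$\infty>\lambda_1\ge\lambda_2\ge\lambda_3\ge\cdots.\tag{1.3}$$

Every inequality which involves only the law of $Z$, and which holds for all $\nu$ and $\mathcal C$, is thus a consequence of (1.3). As in the Gaussian case, the reason is isoperimetric.

**Definition 2.** *A measurable set $A\subset\mathbf N$ is* **increasing** *if it is stable under addition of points. A point $x$ of $\eta$ is* **pivotal** *if $\eta\in A$ and $\eta-\delta_x\notin A$. We denote by $h_A(\eta)$ the number of pivotal points, and we call $\partial A=\{h_A\ge1\}$ the* **boundary** *of $A$.*

No positive lower bound on $\mathbb P(\partial A)$ can depend on $\mathbb P(A)$ alone, as the events $\{\eta(\mathbb X)\ge n\}$ with large $n$ show. We prove that, for every $k\geq 1$,

$$h_A\le k\ \text{ and }\ \mathbb P(A)=\mathbb P(\Pi_\lambda\ge k)\quad\Longrightarrow\quad\mathbb P(\partial A)\ge\mathbb P(\Pi_\lambda=k),\tag{1.4}$$

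and that the only nontrivial cases of equality are the events $\{\eta(C)\ge k\}$. These events play the role of the Gaussian half-spaces.

Inequalities involving the number of pivotal coordinates go back to G.A. Margulis [20]. On the cube with bias $q$, lower bounds on $\mathbb E\sqrt{h_A}$ of Gaussian type were given by M. Talagrand [25], S.G. Bobkov and F. Götze [6], and J.-P. Tillich and G. Zémor [28]. Their constants vanish in the Poisson limit $q\to0$. On Poisson space, C. Houdré and N. Privault [15] estimated several isoperimetric constants. Exact results are known on the uniform cube. These include the theorem of L.H. Harper [14], which depends on the dimension, and the moment bounds for $h_A$ of J. Kahn and J. Park [16] and of P. Durcik, P. Ivanisvili, J. Roos and X. Xie [12], which are attained by subcubes. The case $k=1$ of (1.4) is classical and underlies the theorem of Z.W. Birnbaum, J.D. Esary and A.W. Marshall [4] on lifetimes of coherent systems. To our knowledge, (1.4) is new for every $k\ge2$.

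We prove (1.4) by combining a two-point inequality with a martingale. This scheme comes from S.G. Bobkov's proof of Gaussian isoperimetry [5] and from its martingale version, see F. Barthe and B. Maurey [3]. The new ingredient is the function to which the two-point inequality applies. Besides the current value of the martingale, it depends on the $k-1$ largest weights given to past jumps.

Section 2 contains the description of the laws of suprema and the resulting deviation bounds. Section 3 states the isoperimetric inequalities, on Poisson space and on product spaces, with further consequences. Section 4 presents the martingale inequality on which they rest. All proofs are gathered in Section 5.

## 2. The laws of suprema of counts

### 2.1. A complete description

In (1.1), $\mathcal C$ is a nonempty subset of $\mathcal X$ such that $\eta\mapsto\sup_C\eta(C)$ is measurable. This is automatic when $\mathcal C$ is countable.

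**Definition 3.** *A measurable function $F:\mathbf N\to\mathbb R_+$ is* **self-bounding** *if, for all $\eta$ and all points $x$ of $\eta$,*

$$0\le F(\eta)-F(\eta-\delta_x)\le1\qquad\text{and}\qquad\sum_{y\in\eta}\big(F(\eta)-F(\eta-\delta_y)\big)\le F(\eta).$$

**Theorem 1.** *Let $Z$ be an $\mathbb N$-valued random variable. The following statements are equivalent.*

*(a) $Z$ has the law of $\sup_{C\in\mathcal C}N(C)$, for some Poisson process $N$ with finite mean measure and some class $\mathcal C$.*

*(b) $Z$ has the law of $F(N)$, for some such process and some integer-valued self-bounding $F$ with $F(0)=0$.*

*(c) The Poisson parameters of $Z$ satisfy (1.3).*

*Remarks.*

The classes used to prove that (c) implies (a) are uncountable, but each law satisfying (c) is a limit in total variation of laws obtained from finite classes (see Section 5.3.1).

Theorem 1 contains (1.2) for these variables. Indeed, the sequence $\mathbb P(Z\ge k)-G_k(\mathbb EZ)$ has sum zero, and by (1.3) it changes sign at most once, from $+$ to $-$. Its sum against the nondecreasing sequence $e^{tk}-e^{t(k-1)}$ is therefore nonpositive, which is (1.2).

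It also contains the continuous form of the Kruskal–Katona theorem (see [19, Problem 13.31]). Let $\nu$ have no atom, let $\mathcal C$ be a family of finite sets closed under taking subsets, and let $a_k$ be the $\nu^{\otimes k}$-measure of the $k$-tuples which form a member of $\mathcal C$. For the mean measure $t\nu$ we have $\mathbb P(Z\ge k)=a_kt^k/k!+O(t^{k+1})$. Letting $t\to0$ in (1.3) gives $a_{k+1}^{1/(k+1)}\le a_k^{1/k}$.

### 2.2. Optimal deviation bounds

**Corollary 1.** *Let $Z$ satisfy the conditions of Theorem 1, and let $k\ge1$ and $\lambda\ge0$.*

*(a) If $\mathbb P(Z\ge k)\le\mathbb P(\Pi_\lambda\ge k)$, then $\mathbb P(Z\ge j)\le\mathbb P(\Pi_\lambda\ge j)$ for all $j\ge k$.*

*(b) If $\mathbb P(Z<k)\le\mathbb P(\Pi_\lambda<k)$, then $\mathbb P(Z<j)\le\mathbb P(\Pi_\lambda<j)$ for all $j\le k$.*

*In particular, if the integer $m$ is a median of $Z$, then*

$$\mathbb P(Z\ge j)\le\mathbb P(\Pi_{m+1}\ge j)\ \text{ for } j>m,\qquad\mathbb P(Z\le j)\le\mathbb P(\Pi_{m-1}\le j)\ \text{ for } 0\le j<m.\tag{2.1}$$

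Statements (a) and (b) are equalities for a single set of measure $\lambda$. For large $m$ and fixed $x>0$, (2.1) bounds the probability of a one-sided deviation of size $x\sqrt m$ by the standard Gaussian tail $1-\Phi(x)+o(1)$. At the same scale, (1.2) gives $e^{-x^2/2}$ around the mean.

For a scan test, statement (a) has a direct use. A bound on the tail at one moderate threshold, which simulation can provide, gives valid $p$-values at all higher thresholds, whatever the family of windows.

### 2.3. Centered and penalized counts

**Proposition 1.** *Let $\mathcal C$ be countable, let $c:\mathcal C\to[0,v_0]$ and let*

$$Z=\sup_{C\in\mathcal C}\big(N(C)-c(C)\big).$$

*Let $z>-v_0$ and $k=\lceil z+v_0\rceil$, and define $\lambda$ by $\mathbb P(Z\ge z)=G_k(\lambda)$. Then, for integers $j$,*

$$\mathbb P(Z\ge z+j)\le G_{k+j}(\lambda)\ \text{ if } j\ge0,\qquad\mathbb P(Z\ge z-j)\ge G_{k-j}(\lambda)\ \text{ if } 0\le j<k.$$

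The choice $c(C)=\nu(C)$ gives the one-sided centered suprema of [23, Theorem 4] over classes of sets, and $v_0$ can then be taken as the largest variance. For a single set, all these bounds are equalities.

## 3. Isoperimetric inequalities

Throughout Sections 3 to 5, $k$ is a positive integer. The isoperimetric function is

$$J_k=p_k\circ G_k^{-1}:[0,1]\to[0,1].$$

It vanishes at $0$ and $1$. By the local limit theorem, $\sqrt k\,J_k$ converges to the Gaussian isoperimetric function $\Phi'\circ\Phi^{-1}$.

### 3.1. Increasing events of a Poisson process

**Theorem 2.** *For every increasing event $A$,*

$$\mathbb E\Big[\max\Big(1,\frac{h_A(N)}k\Big)\mathbb 1_{\partial A}(N)\Big]\ge J_k(\mathbb P(A)).\tag{3.1}$$

*If $0<\mathbb P(A)<1$, equality holds if and only if there is $C\in\mathcal X$ such that $A=\{\eta:\eta(C)\ge k\}$ up to a null set.*

When $h_A\le k$, this is (1.4). When $h_A\ge k$ on $\partial A$, it is an optimal lower bound on the mean number of pivotal points.

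### 3.2. Functional form and product spaces

For a finite family $d=(d_i)$ of nonnegative numbers, we set

$$\|d\|_{(k)}=\max\Big(\max_id_i,\ \frac1k\sum_id_i\Big),$$

with value $0$ for the empty family.

**Theorem 3.** *(a) Let $X_1,\dots,X_n$ be independent. Let $f,f_1,\dots,f_n$ be measurable functions of these variables such that $f_i$ does not depend on $X_i$ and $0\le f_i\le f\le1$ almost surely. Then*

$$J_k(\mathbb Ef)\le\mathbb EJ_k(f)+\mathbb E\big\|(f-f_i)_{i\le n}\big\|_{(k)}.\tag{3.2}$$

*(b) Let $f:\mathbf N\to[0,1]$ be measurable and nondecreasing, and let $\nabla f(\eta)=(f(\eta)-f(\eta-\delta_x))_{x\in\eta}$. Then*

$$J_k(\mathbb Ef(N))\le\mathbb EJ_k(f(N))+\mathbb E\|\nabla f(N)\|_{(k)}.\tag{3.3}$$

We give three applications.

*Certifiable and configuration functions*

**Corollary 2.** *Let $X_1,\dots,X_n$ be independent, with values in standard Borel spaces, and let $Z=\zeta(X_1,\dots,X_n)$ with $\zeta$ real and measurable.*

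*(a) Assume that changing one coordinate changes $\zeta$ by at most $1$. Let $z\in\mathbb R$, and assume that whenever $\zeta(x)\ge z$, there is a set of at most $k$ coordinates such that $\zeta(y)\ge z$ for all $y$ which agree with $x$ on this set. Then*

$$\mathbb P(z\le Z<z+1)\ge J_k(\mathbb P(Z\ge z)).$$

*(b) Assume instead that $Z$ is $\mathbb N$-valued and that there are measurable functions $Z_i$ of $(X_j)_{j\ne i}$ with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then the Poisson parameters of $Z$ are nonincreasing, and the conclusions of Corollary 1 hold.*

Under the hypotheses of (a), Talagrand's inequality reads $\mathbb P(Z\le z-t\sqrt k)\,\mathbb P(Z\ge z)\le e^{-t^2/4}$ (see [26] and [1, Section 7.7]). Part (b) covers the configuration functions of [26] and [8]. Examples are the length of a longest increasing subsequence, the Vapnik–Chervonenkis dimension of a class on a sample, and the rank of a random subset of a matroid. Binomial variables with parameters $n$ and $\lambda/n$ show that neither the bound in (a) nor the monotonicity in (b) can be improved uniformly in $n$.

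*Thresholds*

Let $\mu_q$ be the product measure with bias $q$ on $\{0,1\}^n$. A coordinate of $x\in A$ is pivotal if setting it to $0$ makes $x$ leave $A$.

**Corollary 3.** *Let $A\subset\{0,1\}^n$ be increasing, nonempty and different from the whole cube. Assume that each $x\in A$ has either no pivotal coordinate or at least $k$ of them. Define $\lambda(q)$ by $\mu_q(A)=G_k(\lambda(q))$. Then $\lambda(q)/q$ is nondecreasing on $(0,1)$.*

This is the setting of [20] and [28]. It includes the disconnection of a $k$-edge-connected graph whose edges fail with probability $q$. It also includes decoding failure on the erasure channel for a linear code of minimum distance $k$. The result is optimal as $q\to0$: for $A=\{\sum x_i\ge k\}$ we have $\lambda(c/n)\to c$ for every $c>0$.

*Real-valued suprema*

Theorem 1 does not extend word for word to suprema of integrals of $[0,1]$-valued functions. If $Z=\frac34N(\mathbb X)$ and $\nu(\mathbb X)=t\to0$, the formula of Definition 1 gives $\lambda_1\sim t^2/2$ and $\lambda_2\sim(t^3/3)^{1/2}$. We do not know an exact description of the laws in this case. These suprema are self-bounding, however, and they satisfy the following local bound.

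**Corollary 4.** *Let $Z=F(N)$ with $F$ self-bounding, and let $0<L\le k$. For some $u\in[\mathbb P(Z\ge k),\mathbb P(Z>k-L)]$,*

$$\mathbb P(k-L<Z<k+1)\ge\frac{L}{1+L/\sqrt{2\pi k}}\;J_k(u).$$

For $Z=\Pi_\lambda$ with $k-\lambda=O(\sqrt\lambda)$ and $1\ll L\ll\sqrt k$, the ratio of the two sides tends to $1$.

## 4. A martingale inequality

### 4.1. Statement

**Definition 4.** *A finite family of nonnegative numbers is* **admissible** *if each subfamily with at most $k$ terms has sum at most $1$.*

**Theorem 4.** *Let $(M_i)_{0\le i\le n}$ be a martingale for a filtration $(\mathcal F_i)$, with values in $[0,1]$ and $M_0$ deterministic. For $1\le i\le n$, let $L_i$ be $\mathcal F_{i-1}$-measurable with $0\le L_i\le M_i$. Then there are $\mathcal F_i$-measurable weights $w_i$ such that $(w_1,\dots,w_n)$ is admissible and*

$$J_k(M_0)\le\mathbb EJ_k(M_n)+\mathbb E\sum_{i=1}^nw_i(M_i-L_i).\tag{4.1}$$

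The weights are chosen by imitating the extremal case. If the points of $N$ are revealed gradually and $j$ of them have been found in $C$, the conditional probability of $\{N(C)\ge k\}$ has the form $\mathbb P(\Pi_\lambda+j\ge k)$. Each of the first $k$ points in $C$ should then receive the weight $1/k$.

For a general martingale, a jump which is smaller than the effect of one point is recorded as a Bernoulli variable, and it receives a proportionally smaller weight. A larger jump receives a larger weight. We pay for this by lowering the weight $\tau$ of a full point for the rest of the process.

### 4.2. The auxiliary function

Let $\mathcal S=\{r\in\mathbb R_+^k:\sum_ir_i\le1\}$ and $s(r)=1-\sum_ir_i$. We write $e_1,\dots,e_k$ for the canonical basis of $\mathbb R^k$. When $s(r)>0$, we set

$$\tau=\tau(r)=\min_{\emptyset\ne I\subset\{1,\dots,k\}}\frac1{|I|}\Big(1-\sum_{i\notin I}r_i\Big).$$

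This function is positive, continuous and nonincreasing in each $r_i$. It is the unique solution of

$$\sum_{i=1}^k\max(r_i,\tau)=1,\qquad\text{or equivalently}\qquad\sum_{i=1}^k(\tau-r_i)_+=s(r).\tag{4.2}$$

For $\ell\ge0$, consider the sum of independent variables

$$Y=\Pi_{\ell/\tau}+\xi_1+\dots+\xi_k,$$

where $\xi_i$ is Bernoulli with parameter $\min(1,r_i/\tau)$. Parameters of this form are familiar from threshold and priority sampling [11]. We define

$$H(r,\ell)=\tau\,\mathbb E(Y-k)_+,\qquad Q(r,\ell)=\mathbb P(Y\ge k),\qquad Q_i(r,\ell)=\mathbb P(Y-\xi_i\ge k).$$

These functions are continuous, and $Q$ and $Q_i$ are nondecreasing in every variable. Since $(Y-k)_+\le\Pi_{\ell/\tau}$, we have $0\le H(r,\ell)\le\ell$. Finally, for $u\in[0,1]$, we set

$$V(r,u)=\inf_{\ell\ge0}\big\{H(r,\ell)+u\,(s(r)-\ell)\big\}\tag{4.3}$$

if $s(r)>0$, and $V(r,u)=0$ if $s(r)=0$. The function $V$ is Borel and symmetric in $r_1,\dots,r_k$.

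The key fact is that the derivative of $H$ in $r_i$ has the same expression whether or not $\tau$ moves with $r_i$.

**Lemma 1.** *On $\{s(r)>0,\ \ell\ge0\}$, we have $\partial H/\partial\ell=Q$ and $\partial H/\partial r_i=Q_i$.*

**Lemma 2.** *We have $V\ge0$ and $V(0,u)=J_k(u)$. The function $V(r,u)$ is nonincreasing in each $r_i$, and strictly decreasing on $\{s(r)>0\}$ when $0<u<1$.*

We call **state** an element $r$ of $\mathcal S$ with $r_1=0$. The next lemma is the two-point inequality.

**Lemma 3.** *There are Borel functions $\beta=\beta(r,u)\in\mathbb R$ and $w=w(r,u,v)\in[0,s(r)]$, defined for states $r$ and $0\le u\le v\le1$, such that*

$$V(r,v)\le V(r,u)+\beta\,(v-u)\le V(r+we_1,v)+w\,(v-u).\tag{4.4}$$

*If $s(r)>0$ and $0<u<1$, the equation $Q(r,\ell)=u$ has a unique solution $\ell$, and moreover:*

1. *$V(r,\cdot)$ is differentiable at $u$, with derivative $\beta$;*
2. *$w>0$ if $v>u$, and $w=s(r)$ if and only if $v=1$;*
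3. *$Q(r+we_1,\ell)=v$ if $v<1$;*
4. *the second inequality in (4.4) is strict if $w>\tau(r)$.*

## 5. Proofs

### 5.1. The martingale inequality

#### 5.1.1. Proof of Lemma 1

*Proof.* We use the identities $\frac d{d\lambda}\mathbb Eg(\Pi_\lambda)=\mathbb E[g(\Pi_\lambda+1)-g(\Pi_\lambda)]$ and $\lambda\mathbb Eg(\Pi_\lambda+1)=\mathbb E[\Pi_\lambda g(\Pi_\lambda)]$. The first gives

$$\frac{\partial H}{\partial\ell}=\mathbb E\big[(Y+1-k)_+-(Y-k)_+\big]=Q.$$

Now fix $\ell$ and all the coordinates of $r$ except $t=r_i$. Let $\tau_0$ be the value of $\tau$ at $t=0$.

If $t<\tau_0$, then $\tau=\tau_0$ by (4.2). Only the parameter $t/\tau_0$ of $\xi_i$ varies, so

$$\frac{\partial H}{\partial t}=\mathbb E\big[(Y-\xi_i+1-k)_+-(Y-\xi_i-k)_+\big]=Q_i.$$

If $t>\tau_0$, then $\tau\le\tau_0<t$. Hence $\xi_i=1$, and (4.2) becomes

$$t+\sum_{j\ne i}\max(r_j,\tau)=1.\tag{5.1}$$

In this range $\tau$ is therefore strictly decreasing in $t$, and it differs from all the $r_j$ except for finitely many $t$. Away from these values, the set $I=\{j:r_j<\tau\}$ is locally constant. It is nonempty because $s(r)>0$. With $m=|I|$, Equation (5.1) gives $d\tau/dt=-1/m$.

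We have $Y-k=S-m$, where $S=\Pi_{\ell/\tau}+\sum_{j\in I}\xi_j$. All the parameters of $S$ are proportional to $1/\tau$, so

$$-\tau\frac d{d\tau}\mathbb E(S-m)_+=\frac\ell\tau\,\mathbb P(S\ge m)+\sum_{j\in I}\frac{r_j}\tau\,\mathbb P(S-\xi_j\ge m)=\mathbb E\big[S\,\mathbb 1_{S>m}\big].$$

It follows that

$$\frac{dH}{d\tau}=\mathbb E(S-m)_+-\mathbb E\big[S\,\mathbb 1_{S>m}\big]=-m\,\mathbb P(S>m).$$

Thus $\partial H/\partial t=\mathbb P(S>m)=\mathbb P(Y-1\ge k)=Q_i$. Since $H$ and $Q_i$ are continuous, the formula extends to the finitely many remaining values of $t$. □

#### 5.1.2. Proof of Lemma 2

*Proof.* By (4.2), $\tau\mathbb E(Y-k)=\ell-s(r)$. The quantity minimized in (4.3) is therefore

$$\tau\,\mathbb E\big[(1-u)(Y-k)_++u\,(k-Y)_+\big].$$

Hence $V\ge0$, and letting $\ell\to\infty$ gives $V(r,1)=0$. By Lemma 1, this quantity has the nondecreasing derivative $Q(r,\ell)-u$ in $\ell$, which tends to $1-u$. So the infimum is attained when $u<1$, and

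$$Q(r,\ell)=u\quad\Longrightarrow\quad V(r,u)=H(r,\ell)+u\,(s(r)-\ell).\tag{5.2}$$

Suppose that $r$ has $j\ge1$ coordinates equal to $0$ and all the others equal to $1/k$. Then $\tau=1/k$ and $Y=\Pi_\lambda+k-j$, with $\lambda=k\ell$. By (5.2),

$$Q(r,\ell)=G_j(\lambda),\qquad V(r,G_j(\lambda))=\frac1k\mathbb E\big[(\Pi_\lambda-\lambda)\mathbb 1_{\Pi_\lambda\ge j}\big]=\frac\lambda k\,p_{j-1}(\lambda).\tag{5.3}$$

For $j=k$ the last expression is $p_k(\lambda)$. This proves $V(0,\cdot)=J_k$.

Let now $\tilde r=r+te_i\in\mathcal S$ with $t>0$. If $s(\tilde r)=0$, then $V(\tilde r,u)=0\le V(r,u)$. Assume $s(\tilde r)>0$. We have

$$Q-Q_i=\mathbb P(\xi_i=1)\,\mathbb P(Y-\xi_i=k-1),$$

which is positive whenever the $i$-th coordinate and $\ell$ are positive.

If $\ell\ge t$, Lemma 1 shows that $a\mapsto H(r+ae_i,\ell-a)$ is strictly decreasing on $[0,t]$. Hence

$$H(r,\ell)+u\,(s(r)-\ell)>H(\tilde r,\ell-t)+u\,\big(s(\tilde r)-(\ell-t)\big)\ge V(\tilde r,u).$$

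If $\ell<t$, we use $H\ge0$ together with $V(\tilde r,u)\le u\,s(\tilde r)$, which follows from $H(\tilde r,0)=0$. We get

$$H(r,\ell)+u\,(s(r)-\ell)\ge V(\tilde r,u)+u\,(t-\ell).$$

Taking the infimum over $\ell$ gives $V(r,u)\ge V(\tilde r,u)$. When $0<u<1$, both cases give a value strictly above $V(\tilde r,u)$ and the infimum is attained, so the inequality is strict. □

#### 5.1.3. Proof of Lemma 3

*Proof.* Write $s=s(r)$. If $s=0$ or $u=1$, we take $\beta=w=0$. If $s>0$ and $u=0$, we take $\beta=w=s$, and (4.4) reduces to $V(r,v)\le sv$, which we have seen. From now on, $s>0$ and $0<u<1$.

1. *Choice of $\beta$.* Since $\xi_1=0$, we have $\sum_i\xi_i\le k-1$. So $Q(r,\cdot)$ is continuous and strictly increasing from $Q(r,0)=0$ to the limit $1$. The equation $Q(r,\ell)=u$ has a unique solution $\ell>0$, which is continuous in $u$. Set $\beta=s-\ell$. By (4.3) and (5.2), for all $u'\in[0,1]$,

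$$V(r,u')\le H(r,\ell)+\beta u'=V(r,u)+\beta\,(u'-u).\tag{5.4}$$

This is the first inequality in (4.4). As $\beta$ is continuous in $u$, exchanging the roles of $u$ and $u'$ also gives property 1.

2. *Choice of $w$.* For $0\le t<s$, let $\gamma(t)=Q(r+te_1,\ell)$. This function is continuous and nondecreasing, with $\gamma(0)=u$. The event $\{Y<k\}$ requires both that $\Pi_{\ell/\tau}<k$ and that some $\xi_i$ vanishes. At the point $r+te_1$, (4.2) gives $\sum_i\mathbb P(\xi_i=0)=(s-t)/\tau$. Since $\lambda\mathbb P(\Pi_\lambda<k)=\mathbb E[\Pi_\lambda\mathbb 1_{\Pi_\lambda\le k}]\le k$, we obtain

$$1-\gamma(t)\le\frac{s-t}\tau\,\mathbb P(\Pi_{\ell/\tau}<k)\le\frac{k\,(s-t)}\ell .$$

So $\gamma(t)\to1$ as $t\uparrow s$. We set $w=\min\{t:\gamma(t)\ge v\}$ if $v<1$, and $w=s$ if $v=1$. Properties 2 and 3 follow. The functions $\ell$ and $w$ are obtained by inverting jointly continuous monotone functions, so they are Borel.

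3. *The second inequality.* Let

$$R=\int_0^w\big(Q_1(r+te_1,\ell)-u\big)\,dt .$$

Since $r_1=0$, we have $Q_1(r,\ell)=Q(r,\ell)=u$, so the integrand is nonnegative. For $t>\tau(r)$, Equation (5.1) shows that $\tau(r+te_1)<\tau(r)$. The Poisson parameter has then strictly increased and no Bernoulli parameter has decreased. As $Y-\xi_1$ contains only $k-1$ Bernoulli variables, the integrand is positive for such $t$. Thus $R\ge0$, and $R>0$ if $w>\tau(r)$.

If $v<1$, Lemma 1 gives $H(r+we_1,\ell)=H(r,\ell)+wu+R$. By property 3 and (5.2),

$$V(r+we_1,v)=H(r,\ell)+wu+R+v\,(\beta-w).$$

Together with (5.4), this gives

$$V(r+we_1,v)+w\,(v-u)=V(r,u)+\beta\,(v-u)+R.$$

If $v=1$, we let $t\uparrow s$ in $H(r+te_1,\ell)\le\ell$. This gives $H(r,\ell)+su+R\le\ell$, that is,

$$s\,(1-u)\ge H(r,\ell)+\beta+R=V(r,u)+\beta\,(1-u)+R.$$

In both cases we obtain (4.4) and property 4. □

#### 5.1.4. Proof of Theorem 4

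*Proof.* For a state $r$ and $0\le w\le s(r)$, let $r\oplus w$ be the state obtained by sorting the coordinates of $r+we_1$ in increasing order and replacing the first by $0$. By Lemma 2,

$$V(r\oplus w,v)\ge V(r+we_1,v).\tag{5.5}$$

Moreover, for any finite family $z$,

$$(r\oplus w,\,z)\text{ admissible}\quad\Longrightarrow\quad(r,\,w,\,z)\text{ admissible}.\tag{5.6}$$

To see this, note that apart from $r_1=0$, the second family consists of $z$, the $k-1$ numbers which were kept, and the one which was discarded. Take a subfamily with at most $k$ terms which contains the discarded number. If it contains all the kept numbers, it is $r+we_1$, whose sum is at most $1$. Otherwise we replace the discarded number by a missing kept one. This does not decrease the sum, and it produces a subfamily of $(r\oplus w,z)$.

We start from an arbitrary state $r^0$, since this will be needed for the case of equality. Define

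$$\beta_i=\beta(r^{i-1},L_i),\qquad w_i=w(r^{i-1},L_i,M_i),\qquad r^i=r^{i-1}\oplus w_i .$$

Then $\beta_i$ is $\mathcal F_{i-1}$-measurable, while $w_i$ and $r^i$ are $\mathcal F_i$-measurable. The family $r^n$ is admissible, so backward induction with (5.6) shows that $(r^0,w_1,\dots,w_n)$ is admissible.

Taking conditional expectations in $L_i\le M_i$ gives $L_i\le M_{i-1}$. We apply the first inequality in (4.4) with $v=M_{i-1}$, then the second one with $v=M_i$, then (5.5):

$$\begin{aligned}V(r^{i-1},M_{i-1})&\le V(r^{i-1},L_i)+\beta_i\,(M_{i-1}-L_i)\\&=\mathbb E\big[V(r^{i-1},L_i)+\beta_i\,(M_i-L_i)\,\big|\,\mathcal F_{i-1}\big]\\&\le\mathbb E\big[V(r^i,M_i)+w_i\,(M_i-L_i)\,\big|\,\mathcal F_{i-1}\big].\end{aligned}$$

The variables inside the brackets lie in $[0,2]$ by (4.4), so they are integrable. We sum over $i$ and use $V(r^n,\cdot)\le V(0,\cdot)=J_k$ to get

$$V(r^0,M_0)\le\mathbb EJ_k(M_n)+\mathbb E\sum_{i=1}^nw_i\,(M_i-L_i).\tag{5.7}$$

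The choice $r^0=0$ gives (4.1). □

### 5.2. Isoperimetric theorems

#### 5.2.1. Proof of Theorem 3

*Proof.* For a state $r$ and a finite nonnegative family $d$, let

$$|d|_r=\sup\Big\{\sum_iw_id_i:\ (r,w_1,w_2,\dots)\text{ admissible}\Big\}.$$

This quantity is symmetric in the $d_i$, is unchanged when zeros are appended to $d$, and is at most $\sum_id_i$. If $(w_i)$ is admissible and $c$ is its $k$-th largest term, with $c=0$ when there are fewer than $k$ terms, then

$$\sum_iw_id_i\le c\sum_id_i+\sum_i(w_i-c)_+d_i\le\Big(kc+\sum_i(w_i-c)_+\Big)\|d\|_{(k)}\le\|d\|_{(k)}.$$

Hence $|d|_0\le\|d\|_{(k)}$.

(a) Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$, $M_i=\mathbb E[f|\mathcal F_i]$ and $L_i=\mathbb E[f_i|\mathcal F_{i-1}]$. By independence, $L_i=\mathbb E[f_i|\mathcal F_i]\le M_i$. Since $w_i$ is $\mathcal F_i$-measurable, $\mathbb E[w_i(M_i-L_i)]=\mathbb E[w_i(f-f_i)]$. So (5.7) gives, for every state $r$,

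$$V(r,\mathbb Ef)\le\mathbb EJ_k(f)+\mathbb E\big|(f-f_i)_{i\le n}\big|_r .\tag{5.8}$$

For $r=0$ this implies (3.2).

(b) We use infinite divisibility, as in [23]. Give the points of $N$ independent uniform labels in $\{1,\dots,n\}$. This splits $N$ into independent Poisson processes $N^1,\dots,N^n$, and we apply (5.8) with $f_i=f(N-N^i)$.

When the labels are distinct, $(f-f_i)_i$ coincides with $\nabla f(N)$ up to order and zeros. In all cases $|(f-f_i)_i|_r\le N(\mathbb X)$. Given $N$, two labels coincide with probability at most $N(\mathbb X)^2/n$. The contribution of this event is thus at most $\mathbb E[N(\mathbb X)^3]/n$. Letting $n\to\infty$, we get

$$V(r,\mathbb Ef(N))\le\mathbb EJ_k(f(N))+\mathbb E|\nabla f(N)|_r .\tag{5.9}$$

For $r=0$ this implies (3.3). □

#### 5.2.2. Proof of Theorem 2

*Proof.* Inequality (3.1) is (3.3) for $f=\mathbb 1_A$. To treat equality, we use three standard facts (see [18, Chapters 4 and 19]). Each follows from the representation of $N$ as a Poisson number of i.i.d. points.

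- Mecke's formula: $\mathbb E\sum_{x\in N}g(x,N-\delta_x)=\int\mathbb Eg(x,N)\,\nu(dx)$ for measurable $g\ge0$.
- If $|g(\eta)|\le1+\eta(\mathbb X)$, the expectation of $g$ under the mean measure $t\nu$ has derivative $\int\mathbb E[g(N+\delta_x)-g(N)]\,\nu(dx)$ at $t=1$.
- If $\mathbb P(B)=0$, then almost surely no configuration obtained by deleting points of $N$ belongs to $B$.

By the third fact, modifying $A$ on a null set leaves $h_A(N)$ almost surely unchanged. The event $\{\eta(C)\ge k\}$ has $k\,\mathbb 1_{\eta(C)=k}$ pivotal points, so the condition of the theorem is sufficient for equality.

For the converse, let $W_r(i)=|(1,\dots,1)|_r$, with $i$ ones. Then $W_r(0)=0$, and $W_0(i)=\max(1,i/k)$ for $i\ge1$. By (5.9),

$$\Delta(r,A):=\mathbb EW_r(h_A(N))-V(r,\mathbb P(A))\ge0$$

for all states $r$, all increasing $A$ and all finite mean measures. We prove the following claim by induction on $j$. The case $j=k$, that is $r=0$, finishes the proof.

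*Claim. Let $r$ be a state whose coordinates are at most $1/k$, and exactly $j$ of whose coordinates vanish. If $0<\mathbb P(A)<1$ and $\Delta(r,A)=0$, then the other coordinates equal $1/k$, and $A=\{\eta(C)\ge j\}$ up to a null set for some $C$.*

Such a state has $s(r)\ge j/k>0$ and $\tau(r)=1/k$. Set

$$u=\mathbb P(A),\quad A_x=\{\eta:\eta+\delta_x\in A\},\quad v_x=\mathbb P(A_x)\ge u,\quad w_x=w(r,u,v_x),\quad\beta=\beta(r,u).$$

1. *First variation.* We have $h_A(\eta+\delta_x)=h_{A_x}(\eta)+\mathbb 1_{A_x\setminus A}(\eta)$. By (5.6), $W_r(i)\ge W_{r\oplus w}(i)$ and $W_r(i+1)\ge W_{r\oplus w}(i)+w$. Hence

$$\mathbb EW_r(h_A(N+\delta_x))\ge\mathbb EW_{r\oplus w_x}(h_{A_x}(N))+w_x\,(v_x-u).$$

Define

$$\Gamma(x)=\mathbb EW_r(h_A(N+\delta_x))-\mathbb EW_r(h_A(N))-\beta\,(v_x-u).$$

Since $\mathbb EW_r(h_A(N))=V(r,u)$, we obtain

$$\Gamma(x)\ge\Delta(r\oplus w_x,A_x)+\big[V(r\oplus w_x,v_x)-V(r+w_xe_1,v_x)\big]+\rho_x,\tag{5.10}$$

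where $\rho_x$ is the difference between the two sides of the second inequality in (4.4) at $(r,u,v_x)$. All three terms are nonnegative.

Now compute $\Delta(r,A)$ under the mean measure $t\nu$. This is a nonnegative function of $t$ which vanishes at $t=1$. By property 1 of Lemma 3, its derivative there is $\int\Gamma\,d\nu$, which must be zero. So the three terms in (5.10) vanish for $\nu$-almost every $x$.

2. *The set $C$.* Let $C=\{x:v_x>u\}$. By Mecke's formula, the mean number of pivotal points lying in a set $D$ is $\int_D(v_x-u)\,\nu(dx)$. Having a pivotal point outside $C$ is therefore a null event. By the third fact, we may delete the points outside $C$ one by one, and we find that almost surely

$$N\in A\iff N|_C\in A.\tag{5.11}$$

Since $A$ is increasing and $u<1$, the empty configuration is not in $A$. Since $u>0$, it follows that $\nu(C)>0$. For almost every $x\in C$ we have $\rho_x=0$, so properties 2 and 4 of Lemma 3 give $0<w_x\le1/k$.

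3. *The case $j=1$.* For almost every $x\in C$, all the coordinates of $r+w_xe_1$ are positive. If $v_x<1$, then $s(r+w_xe_1)>0$, and the bracket in (5.10) is positive by Lemma 2. This is impossible, so $v_x=1$ and $s(r)=w_x\le1/k$. This forces the nonzero coordinates of $r$ to equal $1/k$.

As $N$ is empty with positive probability, $v_x=1$ implies $\delta_x\in A$. With (5.11), this shows that $A=\{\eta(C)\ge1\}$ up to a null set.

4. *The case $j\ge2$.* For almost every $x\in C$ we have $w_x\le1/k<s(r)$, hence $v_x<1$. The state $r\oplus w_x$ is a permutation of $r+w_xe_1$. It has $j-1$ zero coordinates, and $\Delta(r\oplus w_x,A_x)=0$. By the induction hypothesis, $w_x$ and the nonzero coordinates of $r$ equal $1/k$, and

$$\mathbb P\big(N\in A_x,\ N(\mathbb X)\le j-2\big)=0.\tag{5.12}$$

Define $\lambda$ by $u=G_j(\lambda)$. By (5.3) and property 3 of Lemma 3, $v_x=G_{j-1}(\lambda)$, so $v_x-u=p_{j-1}(\lambda)$. Taking all weights equal to $1/k$ shows that $W_r(i)\ge i/k$. Therefore

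$$\nu(C)\,p_{j-1}(\lambda)=\mathbb Eh_A(N)\le k\,\mathbb EW_r(h_A(N))=k\,V(r,u)=\lambda\,p_{j-1}(\lambda),$$

that is, $\nu(C)\le\lambda$.

On the other hand, (5.12) and Mecke's formula show that the event $\{\eta\in A:\ \eta(C)\ge1,\ \eta(\mathbb X)\le j-1\}$ is null. Almost surely, $N|_C$ does not belong to it. By (5.11), $A\subset\{\eta(C)\ge j\}$ up to a null set. Since

$$\mathbb P(N(C)\ge j)=G_j(\nu(C))\le G_j(\lambda)=\mathbb P(A),$$

the two events coincide up to a null set. □

### 5.3. Proofs of the results on suprema

We shall use the following observation several times. If $A'\subset A$ are events and $\mathbb P(A)=G_k(\lambda)$, then

$$\mathbb P(A\setminus A')\ge J_k(\mathbb P(A))\quad\Longrightarrow\quad\mathbb P(A')\le G_k(\lambda)-p_k(\lambda)=G_{k+1}(\lambda).\tag{5.13}$$

#### 5.3.1. Proof of Theorem 1 and Corollary 1

*Proof.* (a) ⇒ (b). Let $F(\eta)=\sup_C\eta(C)$. The supremum is attained at some set $C$. Deleting a point lowers $F$ by at most $1$, and it can do so only if the point lies in $C$. So $F$ is self-bounding, and $F(0)=0$.

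(b) ⇒ (c). We have $\mathbb P(Z=0)\ge e^{-\nu(\mathbb X)}$, so $\lambda_1<\infty$. The event $A=\{F\ge k\}$ is increasing. If $x$ is pivotal in $\eta$, then $F(\eta)=k$ and $F(\eta-\delta_x)=k-1$. Hence $\partial A\subset\{F=k\}$, and $h_A\le k$ by Definition 3. Theorem 2 gives $\mathbb P(Z=k)\ge J_k(\mathbb P(Z\ge k))$, and (5.13) gives $\lambda_{k+1}\le\lambda_k$.

(c) ⇒ (a). Let $\nu$ be the Lebesgue measure on $\mathbb X=(0,\lambda_1+1]$. Let $\mathcal C$ consist of the empty set and of all the finite sets $C$ such that $C\subset(0,\lambda_{|C|}]$. By (1.3), this class is closed under taking subsets. The supremum is thus a maximum over subsets of the support of $\eta$, and it is measurable. The points of $N$ are almost surely distinct, and then

$$\sup_{C\in\mathcal C}N(C)\ge k\iff N((0,\lambda_k])\ge k.$$

This event has probability $G_k(\lambda_k)$, as required.

To approximate by finite classes, cut $\mathbb X$ into $n$ equal intervals and take the unions of $m\ge 0$ intervals, with all of them contained in $(0,\lambda_m]$ when $m\geq 1$. Almost surely, the two suprema agree for all large $n$.

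Statements (a) and (b) of Corollary 1 restate (1.3). For (2.1), recall that an integer $n$ is a median of $\Pi_n$ [10]. Hence $\mathbb P(Z\ge m+1)\le\frac12\le\mathbb P(\Pi_{m+1}\ge m+1)$ and, if $m\ge1$, $\mathbb P(Z<m)\le\frac12\le\mathbb P(\Pi_{m-1}<m)$. We conclude by (a) and (b). □

#### 5.3.2. Proof of Proposition 1

*Proof.* Write $Z=F(N)$, and for $i\ge1$ let $A_i=\{F\ge z+i-k\}$. These events are increasing. Deleting a point lowers $F$ by at most $1$, so $\partial A_i\subset A_i\setminus A_{i+1}$.

Let $\eta\in\partial A_i$. There are finitely many pivotal points, so we can choose $C$ such that $\eta(C)-c(C)>F(\eta-\delta_x)$ for every pivotal $x$. Every such $x$ lies in $C$, and

$$\eta(C)-1-c(C)\le F(\eta-\delta_x)<z+i-k.$$

As $z+v_0\le k$, this gives $\eta(C)<i+1$. Hence $h_{A_i}\le i$. By Theorem 2 and (5.13), $G_i^{-1}(\mathbb P(A_i))$ is nonincreasing in $i$. Its value at $i=k$ is $\lambda$, and the result follows. □

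#### 5.3.3. Proof of Corollary 4

*Proof.* We apply (3.3) to $f=\min(1,(F-k+L)_+/L)$. The number $u=\mathbb Ef(N)$ lies in the stated interval. Both $J_k(f)$ and $\nabla f$ vanish outside $\{k-L<F<k+1\}$, and $J_k\le p_k(k)\le(2\pi k)^{-1/2}$ by Stirling's formula.

Let $d_x=F(\eta)-F(\eta-\delta_x)$. If $F(\eta)\le k$, the terms of $\nabla f(\eta)$ are at most $d_x/L$, and $\sum_xd_x\le k$. If $F(\eta)=k+a$ with $0<a<1$, they are at most $(d_x-a)_+/L\le(1-a)d_x/L$, and $(1-a)(k+a)\le k$. In both cases $\|\nabla f\|_{(k)}\le1/L$. Therefore

$$J_k(u)\le\Big(\frac1{\sqrt{2\pi k}}+\frac1L\Big)\mathbb P(k-L<Z<k+1).\qquad\square$$

### 5.4. Proofs of the results on product spaces

#### 5.4.1. Proof of Corollary 2

*Proof.* (a) Let $f=\mathbb 1_{\zeta\ge z}$, and let $f_i$ be the infimum of $f$ over the $i$-th coordinate. The function $f_i$ is universally measurable, so it agrees almost surely with a Borel function of the other coordinates. If $f(x)-f_i(x)=1$, then $z\le\zeta(x)<z+1$, and $i$ belongs to the set of at most $k$ coordinates associated with $x$. Hence $\|(f-f_i)_i\|_{(k)}\le\mathbb 1_{z\le Z<z+1}$, and (3.2) gives the result.

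(b) Take $f=\mathbb 1_{Z\ge k}$ and $f_i=\mathbb 1_{Z_i>k-1}\le f$. If $f-f_i=1$, then $Z=k$ and $Z-Z_i=1$, which can happen for at most $k$ indices. By (3.2), $\mathbb P(Z=k)\ge J_k(\mathbb P(Z\ge k))$, and (5.13) gives $\lambda_{k+1}\le\lambda_k$. The proof of Corollary 1 used only this monotonicity. □

#### 5.4.2. Proof of Corollary 3

*Proof.* Let $f=\mathbb 1_A$, and let $f_i$ be obtained from $f$ by setting the $i$-th coordinate to $0$. If $h$ denotes the number of pivotal coordinates, the hypothesis gives $\|(f-f_i)_i\|_{(k)}=h/k$. The Margulis–Russo formula [20] states that $q\,\frac d{dq}\mu_q(A)=\int h\,d\mu_q$. With $\lambda=\lambda(q)\in(0,\infty)$, Inequality (3.2) gives

$$q\,\lambda'\,p_{k-1}(\lambda)=\int h\,d\mu_q\ge k\,p_k(\lambda)=\lambda\,p_{k-1}(\lambda).$$

Thus $q\lambda'\ge\lambda$, which means that $\lambda(q)/q$ is nondecreasing. □
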